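# Symmetric convex majorizations of multicategory hinge losses: The exact distance to a linear excess risk bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Crammer–Singer and Weston–Watkins hinge losses are inconsistent for $m\ge3$ classes. Coherence losses restore consistency by an arbitrarily small uniform perturbation. We determine how much more such a perturbation can achieve among convex losses that treat the labels symmetrically and predict by the largest score. Some loss lying between the hinge loss and the hinge loss plus $\Delta$ has a linear excess risk bound if and only if $\Delta>(m-2)/(2m-2)$ in the Crammer–Singer case, and if and only if $\Delta>(m-1)(m-2)/m$ in the Weston–Watkins case. At or below these thresholds, no such loss improves on a square-root bound, and no piecewise linear one is consistent. Both thresholds follow from a formula for all hinge losses defined by a symmetric norm. For the two classical losses, with $\Delta\le1/8$ and $\epsilon\le1/6$, the best calibration function has order $\Delta\epsilon^2$, uniformly in $m$. The coherence losses fall short of it by factors of order $\log m$ and $m$.

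*Keywords:* Multiclass margin classification; Multicategory hinge losses; Coherence losses; Calibration function; Lower bounds

## 1. Introduction

In binary classification, the excess hinge risk bounds the excess classification error linearly [1]. This property is lost in the multicategory hinge losses of Crammer and Singer [3] and Weston and Watkins [15]. Unlike the loss of Lee et al. [7], they are not even consistent [8,16].

Zhang et al. [17] showed that consistency is cheap to restore. Their coherence losses at temperature $T$ are convex and consistent, and exceed the two hinge losses by at most $T\log m$ and $T(m-1)\log2$. It is natural to hope that a better perturbation, perhaps a piecewise linear one, would restore the linear bound too. In this paper we show that a symmetric convex perturbation must exceed a definite size to do so, and we compute that size exactly.

### 1.1. Majorization losses and calibration functions

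Throughout, $m\ge3$. For a score vector $\mathbf g\in\mathbb R^m$ and a label $c$, let $\mathbf g^c=(g_j-g_c)_{j\ne c}$. We consider losses

$$\psi_c(\mathbf g)=f(\mathbf g^c),$$

where $f:\mathbb R^{m-1}\to\mathbb R$ is convex and symmetric under permutations of its arguments. This is the generalized pairwise comparison setting of [17]; see also [14]. Every real-valued convex loss on the sum-to-zero score vectors that respects relabeling of the classes has this form.

Let $\mathcal F$ be the set of such $f$ that are also bounded below and nondecreasing in each argument. We call $f$ *polyhedral* if it is a maximum of finitely many affine functions. The Crammer–Singer and Weston–Watkins losses correspond to

$$h_\infty(\mathbf z)=\max_j(1+z_j)_+,\qquad h_1(\mathbf z)=\sum_j(1+z_j)_+ .$$

**Definition 1.** A *$\Delta$-majorization* of $h\in\mathcal F$ is a symmetric convex function $f$ with $h\le f\le h+\Delta$.

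Such an $f$ belongs to $\mathcal F$, because a convex function bounded above on a ray is nonincreasing along it.

Let $\mathcal P$ be the probability simplex in $\mathbb R^m$. For $\mathbf p\in\mathcal P$, define the conditional risk and regret by

$$\mathcal R_f(\mathbf g,\mathbf p)=\sum_c p_cf(\mathbf g^c),\qquad r_f(\mathbf g,\mathbf p)=\mathcal R_f(\mathbf g,\mathbf p)-\inf_{\mathbf g'}\mathcal R_f(\mathbf g',\mathbf p).$$

**Definition 2** (see [13,16]). The *calibration function* of $f$ is

$$\delta_f(\epsilon)=\inf\Big\{r_f(\mathbf g,\mathbf p):\ \max_jp_j-p_y\ge\epsilon\text{ for some }y\in\operatorname{argmax}_jg_j\Big\},\qquad 0<\epsilon\le1.$$

The loss is *consistent* if $\delta_f(\epsilon)>0$ for every $\epsilon$.

If $\delta_f(\epsilon)\ge\kappa\epsilon$, then the excess classification error is at most $1/\kappa$ times the excess surrogate risk. We call this a linear bound. If $\delta_f(\epsilon)=O(\epsilon^2)$ as $\epsilon\to0$, then no distribution-free bound has better order than the square root of the excess surrogate risk. Since $r_f$ is continuous in $\mathbf g$, the rule for breaking ties plays no role.

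Frongillo and Waggoner [6] proved that consistent polyhedral losses have linear bounds. They also proved a square-root lower bound under smoothness and local strong convexity. Mao et al. [9] obtained the square-root rate for several families with positive second derivatives. These hypotheses do not survive uniform perturbations, and neither need the conclusions. For example, the convolutional construction of Cao et al. [2] gives losses with linear bounds arbitrarily close to the logit loss.

For the Crammer–Singer loss, a perturbation of size one is enough: the consistent polyhedral loss of Fathony et al. [5] and Duchi et al. [4], increased by $1$, is a $1$-majorization of $h_\infty$. We know of no earlier positive lower bound on the size needed.

### 1.2. Contributions and outline

Our main result is the exact threshold for every hinge loss defined by a symmetric norm (Theorem 6 and Corollary 7). The lower bound covers all $\Delta$-majorizations, with no smoothness or curvature assumption. The matching construction is explicit. For small perturbations of $h_\infty$ and $h_1$, we also find the best calibration function up to an absolute constant (Theorem 8) and compare the coherence losses with it (Theorem 9).

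Section 2 relates calibration to the slopes of a loss at tied scores. Section 3 computes the thresholds, Section 4 treats small perturbations, and Section 5 concludes. The proofs are in the appendices.

## 2. General results on tied scores

Call $\mathbf z\in\mathbb R^{m-1}$ a *tie point* if $z_1=0=\max_jz_j$. At a tie point, the true label shares the largest score with a competitor. Moving score from the true label to this competitor moves $\mathbf z$ in the direction

$$\boldsymbol\omega=(2,1,\dots,1).$$

The first theorem shows that two different slopes in this direction force a quadratic calibration function at best.

**Theorem 3.** *Let $f\in\mathcal F$, let $\mathbf z,\mathbf z'$ be tie points, and let $\mathbf q\in\partial f(\mathbf z)$ and $\mathbf q'\in\partial f(\mathbf z')$. Suppose that $\gamma,V,\Lambda>0$ satisfy*

$$\langle\mathbf q'-\mathbf q,\boldsymbol\omega\rangle\ge\gamma,\qquad\langle\mathbf q'-\mathbf q,\mathbf z'-\mathbf z\rangle\le V,$$

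*and that $f(\mathbf v+\boldsymbol\omega)-f(\mathbf v)\le\Lambda$ for all $\mathbf v$ on the segment $[\mathbf z,\mathbf z']$. Then*

$$\delta_f(\epsilon)\le\frac{16m\Lambda^2V}{\gamma^2}\,\epsilon^2\qquad\text{for }0<\epsilon\le\min\Big\{\frac{\gamma}{8m\Lambda},\frac{\gamma^2}{16m\Lambda V}\Big\}.$$

The proof is in Appendix A.1. To state a converse, we call $\mathbf q\in\partial f(\mathbf z)$ *aligned* if $q_j=\max_iq_i$ whenever $z_j=\max_iz_i$.

**Definition 4.** A function $f\in\mathcal F$ is *$\alpha$-balanced* if at every tie point it has an aligned subgradient $\mathbf q$ with $\langle\mathbf q,\boldsymbol\omega\rangle=\alpha$.

**Theorem 5.** *Let $f\in\mathcal F$, and suppose that all entries of its subgradients are at most $\ell<\infty$.*

(1) *If $f$ is $\alpha$-balanced with $\alpha>0$, then for every $\kappa>0$ the formula*

$$f^\kappa(\mathbf g^c)=\kappa\ell+\min_{\boldsymbol\pi\in\mathcal P}\big\{\psi_c(\mathbf g-\kappa\boldsymbol\pi)+\alpha\kappa(1-\pi_c)\big\}\tag{1}$$

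*defines a $\kappa(\ell+\alpha)$-majorization of $f$ with $\delta_{f^\kappa}(\epsilon)\ge\alpha\kappa\epsilon/m$. It is polyhedral if $f$ is.*

(2) *Suppose that $f(\mathbf 0)>\inf f$ and that, for every $\Delta>0$, some $\Delta$-majorization of $f$ has a calibration function that is not $O(\epsilon^2)$. Then $f$ is $\alpha$-balanced for some $\alpha>0$.*

The proof is in Appendix A.2. Formula (1) adapts the infimal convolution of Cao et al. [2], and the last step of our regret estimate follows theirs. For their Fenchel–Young losses, the minimizing $\boldsymbol\pi$ is automatically the same for all labels. We show that balance is enough to guarantee this.

## 3. Multicategory hinge losses

### 3.1. The threshold for a symmetric norm

Let $N$ be a norm on $\mathbb R^{m-1}$ that is invariant under permutations and sign changes of the coordinates, with $N(\mathbf e_1)=1$. It defines the hinge loss

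$$h_N(\mathbf z)=N\big((\mathbf 1+\mathbf z)_+\big).$$

Let $\mathbf 1_k$ be the vector whose first $k$ entries are $1$ and whose other entries are $0$. For $\mathbf x\ge\mathbf 0$, put

$$M(\mathbf x)=\max_{J\subseteq\{1,\dots,m-1\}}\frac{\sum_{j\in J}x_j}{|J|+1}.$$

The function $h_M(\mathbf z)=M((\mathbf 1+\mathbf z)_+)$ is the restricted max-margin loss of Nowak-Vila et al. [11] for the 0–1 loss. Define

$$\alpha_N=\min_{1\le k\le m-1}\frac{k+1}{k}N(\mathbf 1_k),\qquad D_N=\max_{\mathbf x\in[0,1]^{m-1}}\big\{N(\mathbf x)-\alpha_NM(\mathbf x)\big\}.\tag{2}$$

**Theorem 6.** *For every such norm $N$, the following hold.*

(1) *If $\Delta>D_N$, then $h_N$ has a $\Delta$-majorization $f$ with*
$$\delta_f(\epsilon)\ge\frac{\Delta-D_N}{3m}\,\epsilon .$$
*It can be chosen polyhedral if $N$ is polyhedral.*

(2) *If $D_N>0$ and $0\le\Delta\le D_N$, then every $\Delta$-majorization $f$ of $h_N$ satisfies $\delta_f(\epsilon)=O(\epsilon^2)$, and every polyhedral one is inconsistent. When $\Delta<D_N$, the implied constants depend only on $N$ and $\Delta$.*

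(3) *$D_N=0$ if and only if $h_N=2h_M$.*

The proof is in Appendix B. The loss in part (1) is obtained by applying formula (1) to $\max\{h_N,\ D_N+\alpha_Nh_M\}$. By parts (2) and (3), the restricted max-margin loss is the only member of this family that has majorizations with linear bounds arbitrarily close to it.

### 3.2. The two classical losses

**Corollary 7.** *A $\Delta$-majorization with a linear bound exists if and only if*

$$\Delta>\frac{m-2}{2(m-1)}\quad\text{for }h_\infty,\qquad\qquad\Delta>\frac{(m-1)(m-2)}{m}\quad\text{for }h_1 .$$

*The same conditions characterize the existence of a consistent polyhedral $\Delta$-majorization. When they fail, every $\Delta$-majorization has $\delta_f(\epsilon)=O(\epsilon^2)$.*

Since $h_\infty(\mathbf 0)=1$ and $h_1(\mathbf 0)=m-1$, these perturbations are large. With many classes they amount to about half, and nearly all, of the loss at the origin.

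**Remark 1.** Mohri and Zhong [10] state linear bounds for multicategory sums of "linear-core" margin losses. Their one-sided family contains the function with $\eta(t)=1-t+T$ for $t\le1$ and $\eta(t)=Te^{(1-t)/T}$ for $t>1$. The sum $\sum_j\eta(-z_j)$ is an $(m-1)T$-majorization of $h_1$. By Corollary 7, it has no linear bound when $T\le(m-2)/m$, so the multicategory statement cannot hold for this loss. Their binary results are unaffected.

## 4. Multicategory coherence losses

We now turn to small $\Delta$, where the remaining question is the coefficient of $\epsilon^2$. Define

$$Q_\Delta(\mathbf g^c)=\max_{\boldsymbol\pi\in\mathcal P}\Big\{\sum_{j\ne c}\pi_j(1+g_j-g_c)+\Delta\big(1-\|\boldsymbol\pi\|_2^2\big)\Big\},$$

$$W_\Delta(\mathbf z)=\min_{0\le w\le1}\Big\{\sum_j(1+z_j+\Delta w^2)_++\Delta(1-w)^2\Big\}.\tag{3}$$

Up to an additive constant, $Q_\Delta$ is the smoothed hinge loss of Shalev-Shwartz and Zhang [12]. In $W_\Delta$, all the hinges share one adjustable margin.

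**Theorem 8.** *There is an absolute constant $K$ with the following property. Let $h\in\{h_\infty,h_1\}$, $m\ge3$, $0<\Delta\le1/8$ and $0<\epsilon\le1/6$. Then*

$$\tfrac12\Delta\epsilon^2\le\sup\big\{\delta_f(\epsilon):f\text{ is a }\Delta\text{-majorization of }h\big\}\le K\Delta\epsilon^2 .$$

*The lower bound is provided by $Q_\Delta$ for $h_\infty$ and by $W_\Delta$ for $h_1$.*

The coherence losses of [17] are

$$C_T(\mathbf z)=T\log\Big[1+\sum_je^{(1+z_j)/T}\Big],\qquad G_T(\mathbf z)=T\sum_j\log\big[1+e^{(1+z_j)/T}\big].$$

The largest values of $C_T-h_\infty$ and $G_T-h_1$ are $T\log m$ and $T(m-1)\log2$. Both occur at $\mathbf z=-\mathbf 1$.

**Theorem 9.** *Let $0<\Delta\le1/8$ and $0<\epsilon\le1/6$.*

(1) *If $T\log m=\Delta$, then $\dfrac{\Delta\epsilon^2}{2\log m}\le\delta_{C_T}(\epsilon)\le\dfrac{2K\Delta\epsilon^2}{\log m}$.*

(2) *If $T(m-1)\log2=\Delta$, then $\dfrac{\Delta\epsilon^2}{18(m-1)}\le\delta_{G_T}(\epsilon)\le\dfrac{2K\Delta\epsilon^2}{m-1}$.*

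Both theorems are proved in Appendix C. For fixed $m$, the coherence losses therefore have the optimal order in both $\Delta$ and $\epsilon$. Their dependence on $m$ can be removed entirely. Table 1 collects the results.

**Table 1.** Thresholds and orders of calibration functions. The last two columns assume $\Delta\le1/8$ and $\epsilon\le1/6$.

| Hinge loss | Threshold for a linear bound | Best $\Delta$-majorization | Coherence loss with gap $\Delta$ |
|---|---|---|---|
| Crammer–Singer | $(m-2)/(2m-2)$ | $\Delta\epsilon^2$ | $\Delta\epsilon^2/\log m$ |
| Weston–Watkins | $(m-1)(m-2)/m$ | $\Delta\epsilon^2$ | $\Delta\epsilon^2/m$ |

**Remark 2.** Zhang et al. [17] connect the hinge and logit losses through $T\log Z(\mathbf z)$, where $Z(\mathbf z)=1+\sum_je^{(u+z_j)/T}$ and $u\ge0$ is a margin. At a tie point, the slope of this loss along $\boldsymbol\omega$ is $1+(e^{u/T}-1)/Z(\mathbf z)$. It is constant exactly when $u=0$. By Theorem 5, arbitrarily close majorizations with linear bounds exist for the logit case $u=0$ and for no positive margin.

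## 5. Conclusion

We have found the exact size of the symmetric convex perturbation needed to give a norm-based multicategory hinge loss a linear excess risk bound. For the two classical losses, we have also found the order of the best calibration function under small perturbations. Our lower bounds use convexity and label symmetry, and they concern distribution-free excess risk bounds for the largest-score rule. They are not lower bounds on sample complexity. We have not optimized $K$ or the coefficient in Theorem 6(1).

## Appendix A. The proofs of Theorems 3 and 5

Write $\rho(\mathbf q)=\sum_jq_j+\max_jq_j$. If $\mathbf q$ is aligned at $\mathbf z$ and $z_1=\max_jz_j$, then $\langle\mathbf q,\boldsymbol\omega\rangle=\rho(\mathbf q)$.

**Lemma 10.** *Let $f\in\mathcal F$. Then $f$ has an aligned subgradient at every point. Moreover, for every $\mathbf g$ there is $\mathbf p\in\mathcal P$ with $r_f(\mathbf g,\mathbf p)=0$.*

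**Proof.** Let $\mathbf q\in\partial f(\mathbf z)$. Exchanging $z_i$ and $z_j$ does not change $f$, so the subgradient inequality gives $(q_i-q_j)(z_i-z_j)\ge0$. Averaging $\mathbf q$ over the permutations of the maximal coordinates of $\mathbf z$ therefore gives an aligned subgradient.

For each $c$, choose a subgradient $\mathbf v^c$ of $\psi_c$ at $\mathbf g$. Its entries sum to zero, and $v^c_j\ge0$ for $j\ne c$. The matrix with rows $\mathbf v^c$ is thus the generator of a finite Markov chain. A stationary distribution $\mathbf p$ satisfies $\sum_cp_c\mathbf v^c=\mathbf 0$, so $\mathbf g$ minimizes $\mathcal R_f(\cdot,\mathbf p)$. □

### A.1. The proof of Theorem 3

We first show that good calibration forces $f$ to be almost affine across every tie.

**Lemma 11.** *Let $f\in\mathcal F$, let $\mathbf z$ be a tie point, and let $\tau>0$. Put*

$$A=f(\mathbf z+\tau\boldsymbol\omega)-f(\mathbf z),\qquad B=f(\mathbf z)-f(\mathbf z-\tau\boldsymbol\omega).$$

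*If $0<\epsilon\le1/(2m)$ and $\delta_f(\epsilon)>\epsilon A$, then $A-B\le2m\epsilon A$.*

**Proof.** Convexity and monotonicity give $A\ge B\ge0$. Let $\mathbf g=(0,z_1,\dots,z_{m-1})$ and $\mathbf g^\pm=\mathbf g\pm\tau(\mathbf e_2-\mathbf e_1)$. Exchanging labels $1$ and $2$ fixes $\mathbf g$ and exchanges $\mathbf g^+$ with $\mathbf g^-$. Hence

$$\psi_1(\mathbf g^+)=\psi_1(\mathbf g)+A,\qquad\psi_2(\mathbf g^+)=\psi_2(\mathbf g)-B.$$

For $c\ge3$ we have $\psi_c(\mathbf g^+)=\psi_c(\mathbf g^-)$, so convexity gives $\psi_c(\mathbf g^+)\ge\psi_c(\mathbf g)$. By Lemma 10, choose $\mathbf p$ with $r_f(\mathbf g^+,\mathbf p)=0$. Then

$$0\le r_f(\mathbf g,\mathbf p)\le p_2B-p_1A\le(p_2-p_1)A.\tag{4}$$

We claim that $p_2-p_1<\epsilon$. Suppose not. Choose $\mathbf p^0$ with $r_f(\mathbf g,\mathbf p^0)=0$. The regret is convex in its second argument, so averaging over the exchange of labels $1$ and $2$ lets us assume $p^0_1=p^0_2$. Put $\theta=\epsilon/(p_2-p_1)$ and $\mathbf p'=(1-\theta)\mathbf p^0+\theta\mathbf p$. Then $p'_2-p'_1=\epsilon$, and (4) gives $r_f(\mathbf g,\mathbf p')\le\epsilon A$. Since $g_1$ is a largest score, this contradicts $\delta_f(\epsilon)>\epsilon A$.

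Next, $g^+_2$ is the largest score of $\mathbf g^+$, and $r_f(\mathbf g^+,\mathbf p)=0<\delta_f(\epsilon)$. Thus $p_2>\max_jp_j-\epsilon\ge1/(2m)$. By (4),

$$p_2(A-B)\le(p_2-p_1)A\le\epsilon A,$$

which proves the lemma. □

Now take $\epsilon$ as in Theorem 3, and set

$$\tau=\frac{16m\Lambda V\epsilon}{\gamma^2}\le1,\qquad n=\Big\lfloor\frac{\gamma}{8m\Lambda\epsilon}\Big\rfloor\ge1 .$$

Since $\gamma\le\langle\mathbf q',\boldsymbol\omega\rangle\le\Lambda$, we have $\epsilon\le1/(8m)$. The assertion is $\delta_f(\epsilon)\le\epsilon\Lambda\tau$. Suppose that it fails.

Every point $\mathbf z(s)=(1-s)\mathbf z+s\mathbf z'$ with $0\le s\le1$ is a tie point. Let $A_i,B_i$ be the quantities of Lemma 11 at $\mathbf z(i/n)$, for $i=0,\dots,n$. Convexity gives $A_i\le\Lambda\tau$, so the lemma yields

$$A_i-B_i\le2m\epsilon\Lambda\tau.\tag{5}$$

For $k=1,\dots,2n$, let $d_k=f(\mathbf z(\frac k{2n}))-f(\mathbf z(\frac{k-1}{2n}))$. This sequence is nondecreasing, and the subgradient inequalities at $\mathbf z$ and $\mathbf z'$ give $d_{2n}-d_1\le V/(2n)$.

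The point $\mathbf z(\frac{2i-1}{2n})$ is the midpoint of $\mathbf z(\frac{i-1}n)+\tau\boldsymbol\omega$ and $\mathbf z(\frac in)-\tau\boldsymbol\omega$. Convexity therefore gives $B_i-A_{i-1}\le d_{2i}-d_{2i-1}$, and so

$$\sum_{i=1}^n(B_i-A_{i-1})\le d_{2n}-d_1\le\frac V{2n}.\tag{6}$$

We also have $A_n\ge\tau\langle\mathbf q',\boldsymbol\omega\rangle$ and $B_0\le\tau\langle\mathbf q,\boldsymbol\omega\rangle$. Summing (5) over $i$ and adding (6), we obtain

$$\gamma\le\frac{A_n-B_0}{\tau}\le2m(n+1)\epsilon\Lambda+\frac V{2n\tau}.$$

The first term on the right is at most $\gamma/2$, because $n+1\le2n$. The second is less than $\gamma/2$, because $n>\gamma/(16m\Lambda\epsilon)$. This is a contradiction. □

### A.2. The proof of Theorem 5

**Lemma 12.** *Let $f$ be $\alpha$-balanced, and let $\mathbf q\in\partial f(\mathbf z)$ be aligned. Then $\rho(\mathbf q)\le\alpha$ if $\max_jz_j<0$, and $\rho(\mathbf q)\ge\alpha$ if $\max_jz_j>0$.*

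**Proof.** Assume that $z_1=\max_jz_j$. If $z_1<0$, then $\mathbf z+\frac{|z_1|}2\boldsymbol\omega$ is a tie point. Monotonicity of the subdifferential gives $\rho(\mathbf q)=\langle\mathbf q,\boldsymbol\omega\rangle\le\alpha$.

If $z_1>0$, choose $\theta\in(0,z_1)$ so that the entries of $\mathbf d=(\mathbf z-\theta\mathbf 1)_+$ sum to $\theta$. Then $\hat{\mathbf z}=\mathbf z-\mathbf d-\theta\mathbf 1$ is a tie point that vanishes on the support of $\mathbf d$. Let $\hat{\mathbf q}$ be an aligned subgradient there with $\rho(\hat{\mathbf q})=\alpha$. Monotonicity gives

$$\theta\alpha=\langle\hat{\mathbf q},\mathbf d+\theta\mathbf 1\rangle\le\langle\mathbf q,\mathbf d+\theta\mathbf 1\rangle\le\theta\rho(\mathbf q).\qquad\square$$

*Part (1).* The right-hand side of (1) respects relabeling and is unchanged when a constant is added to all scores. It therefore defines a symmetric function $f^\kappa$. Partial minimization over $\mathcal P$ preserves convexity and polyhedrality.

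Entry $j$ of $(\mathbf g-\kappa\boldsymbol\pi)^c$ is at least $g_j-g_c-\kappa\pi_j$. Thus $\psi_c(\mathbf g-\kappa\boldsymbol\pi)\ge\psi_c(\mathbf g)-\kappa\ell$, and $f^\kappa\ge f$. Taking $\boldsymbol\pi=\mathbf e_j$ with $j\ne c$ gives $f^\kappa\le f+\kappa(\ell+\alpha)$.

Fix $\mathbf g$, and choose $\theta$ so that $\boldsymbol\pi=(\mathbf g-\theta\mathbf 1)_+/\kappa$ lies in $\mathcal P$. Put $\bar{\mathbf g}=\mathbf g-\kappa\boldsymbol\pi$, so that $\bar g_j=\min\{g_j,\theta\}$. The set $S$ of maximal coordinates of $\bar{\mathbf g}$ contains the support of $\boldsymbol\pi$. We claim that this $\boldsymbol\pi$ attains the minimum in (1) for every $c$.

Let $\Phi_c(\mathbf g)=\psi_c(\mathbf g)+\alpha g_c$. Choose an aligned $\mathbf q\in\partial f(\bar{\mathbf g}^c)$, indexed by $j\ne c$. If the largest entry of $\bar{\mathbf g}^c$ is zero, choose it with $\rho(\mathbf q)=\alpha$. Define $\mathbf v$ by $v_j=q_j$ for $j\ne c$ and $v_c=\alpha-\sum_jq_j$. Then $\mathbf v\in\partial\Phi_c(\bar{\mathbf g})$, and

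$$v_c-\max_jq_j=\alpha-\rho(\mathbf q).$$

By Lemma 12, this difference is nonnegative if $S=\{c\}$ and nonpositive if $c\notin S$. In the remaining case it is zero. Since $\mathbf q$ is aligned, in all three cases $\mathbf v$ attains its maximum at every index in $S$. Hence, for all $\boldsymbol\pi'\in\mathcal P$,

$$\Phi_c(\mathbf g-\kappa\boldsymbol\pi')\ge\Phi_c(\bar{\mathbf g})+\kappa\langle\mathbf v,\boldsymbol\pi-\boldsymbol\pi'\rangle\ge\Phi_c(\bar{\mathbf g}).$$

The objective in (1) at $\boldsymbol\pi'$ equals $\Phi_c(\mathbf g-\kappa\boldsymbol\pi')-\alpha g_c+\alpha\kappa$, so the claim follows. Consequently,

$$\mathcal R_{f^\kappa}(\mathbf g,\mathbf p)=\kappa\ell+\mathcal R_f(\bar{\mathbf g},\mathbf p)+\alpha\kappa\big(1-\langle\mathbf p,\boldsymbol\pi\rangle\big).$$

Let $p_j=\max_ip_i$. Using the feasible point $\mathbf e_j$ in (1) gives

$$\mathcal R_{f^\kappa}(\bar{\mathbf g}+\kappa\mathbf e_j,\mathbf p)\le\kappa\ell+\mathcal R_f(\bar{\mathbf g},\mathbf p)+\alpha\kappa(1-p_j).$$

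If $g_y$ is a largest score, then $\pi_y\ge1/m$. Subtracting the last two displays yields

$$r_{f^\kappa}(\mathbf g,\mathbf p)\ge\alpha\kappa\sum_i\pi_i(p_j-p_i)\ge\frac{\alpha\kappa}m(p_j-p_y).$$

*Part (2).* Let $f_n$ be a $(1/n)$-majorization whose calibration function is not $O(\epsilon^2)$. By Theorem 3, $\langle\mathbf q,\boldsymbol\omega\rangle$ takes a single value $\alpha_n$ over all subgradients of $f_n$ at all tie points. Since $f_n-f$ is bounded, all subgradients of $f_n$ lie in $[0,\ell]^{m-1}$. Pass to a subsequence with $\alpha_n\to\alpha\ge0$.

At any tie point, a limit point of aligned subgradients of the $f_n$ is an aligned subgradient of $f$ with slope $\alpha$ along $\boldsymbol\omega$. Thus $f$ is $\alpha$-balanced. If $\alpha=0$, then $\mathbf 0\in\partial f(\mathbf 0)$, contrary to $f(\mathbf 0)>\inf f$. □

## Appendix B. The thresholds

Write $\alpha=\alpha_N$ and $D=D_N$. Since $N(\mathbf 1_k)\ge N(\mathbf e_1)=1$, we have $1<\alpha\le2$. For $\mathbf x,\mathbf q\ge\mathbf 0$,

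$$\alpha M(\mathbf x)\le N(\mathbf x),\qquad\langle\mathbf q,\mathbf x\rangle\le\rho(\mathbf q)M(\mathbf x).\tag{7}$$

For the first inequality, take a set $J$ of size $k\ge1$. Setting the entries outside $J$ to zero and averaging those inside does not increase $N$. Thus

$$N(\mathbf x)\ge\frac{N(\mathbf 1_k)}k\sum_{j\in J}x_j\ge\frac\alpha{k+1}\sum_{j\in J}x_j .$$

For the second, let $J_t=\{j:q_j>t\}$ and integrate $\sum_{j\in J_t}x_j\le(|J_t|+1)M(\mathbf x)$ over $0\le t\le\max_jq_j$.

If $f$ is a $\Delta$-majorization of $h_N$, then every subgradient $\mathbf q$ of $f$ satisfies

$$\langle\mathbf q,\mathbf d\rangle\le N(\mathbf d_+)\qquad\text{for all }\mathbf d.\tag{8}$$

Indeed, $f(\mathbf z)+t\langle\mathbf q,\mathbf d\rangle\le f(\mathbf z+t\mathbf d)\le h_N(\mathbf z)+tN(\mathbf d_+)+\Delta$ for all $t>0$. In particular, Theorem 3 may be used with $\Lambda=N(\boldsymbol\omega)$.

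### B.1. The proof of Theorem 6

*Part (1).* Let $f_0=\max\{h_N,D+\alpha h_M\}$. By (7), this is a $D$-majorization of $h_N$. By (8), the entries of its subgradients are at most $1$.

At a tie point $\mathbf z$ we have $(\mathbf 1+\mathbf z)_+\in[0,1]^{m-1}$. The definition of $D$ then gives $f_0(\mathbf z)=D+\alpha h_M(\mathbf z)$, so $\alpha\,\partial h_M(\mathbf z)\subseteq\partial f_0(\mathbf z)$. Now

$$h_M(\mathbf z)=\max_J\frac{\sum_{j\in J}(1+z_j)}{|J|+1}<1 .$$

A maximizing set $J$ contains every $j$ with $z_j=0$, since adding such an index would increase the ratio. Let $\mathbf q$ equal $\alpha/(|J|+1)$ on $J$ and zero elsewhere. It is an aligned subgradient of $f_0$ with $\rho(\mathbf q)=\alpha$. Hence $f_0$ is $\alpha$-balanced.

Apply Theorem 5(1) with $\ell=1$ and $\kappa=(\Delta-D)/3$. Since $1<\alpha\le2$, the resulting loss has the required properties.

*Part (2).* Let $f$ be a $\Delta$-majorization of $h_N$. We exhibit two tie points with different slopes.

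Let $\mathbf x$ attain the maximum in (2). Since $D>0$ and the objective is homogeneous, the largest entry of $\mathbf x$ is $1$. We may assume $x_1=1$. Then $\mathbf z'=\mathbf x-\mathbf 1$ is a tie point, and $0<M(\mathbf x)<1$.

Put $b=f(\mathbf z')-N(\mathbf x)\ge0$. For any aligned $\mathbf q'\in\partial f(\mathbf z')$, inequality (7) gives

$$\Delta\ge f(-\mathbf 1)\ge f(\mathbf z')-\langle\mathbf q',\mathbf x\rangle\ge b+D-\big(\rho(\mathbf q')-\alpha\big)M(\mathbf x).$$

Therefore

$$\rho(\mathbf q')\ge\alpha+D-\Delta+b.\tag{9}$$

If $D-\Delta+b=0$, then $f$ touches $h_N$ at $\mathbf z'$, so $\partial h_N(\mathbf z')\subseteq\partial f(\mathbf z')$. In this case we take $\mathbf q'$ to be an aligned subgradient of $h_N$. Applying (9) to $h_N$ itself, with $\Delta=b=0$, gives $\rho(\mathbf q')\ge\alpha+D$.

In either case there is $\gamma>0$ with $\langle\mathbf q',\boldsymbol\omega\rangle\ge\alpha+2\gamma$. If $\Delta<D$, we take $\gamma=(D-\Delta)/2$.

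Next, let $k$ attain the minimum in (2), and put $s=(N(\mathbf 1)+D)/\gamma$. Let $\mathbf z$ have its first $k$ entries equal to $0$ and any remaining entries equal to $-s$. Take an aligned $\mathbf q\in\partial f(\mathbf z)$. Its first $k$ entries have a common value $\beta$, and (8) gives $k\beta\le N(\mathbf 1_k)$. Hence $(k+1)\beta\le\alpha$. Also,

$$s\sum_{j>k}q_j\le f(\mathbf 0)-f(\mathbf z)\le N(\mathbf 1)+D.$$

It follows that $\langle\mathbf q,\boldsymbol\omega\rangle\le\alpha+\gamma$.

Theorem 3 now applies with $\Lambda=N(\boldsymbol\omega)$ and $V=1+2N(\mathbf z'-\mathbf z)$, and gives $\delta_f(\epsilon)=O(\epsilon^2)$. When $\Delta<D$, none of $\gamma,\Lambda,V$ depends on $f$.

Finally, Frongillo and Waggoner [6, Theorem 1] proved that a nonnegative polyhedral surrogate, with any link that makes it consistent for a finite target loss, has a linear excess risk bound. Such a bound is incompatible with $\delta_f(\epsilon)=O(\epsilon^2)$. So a polyhedral $f$ is inconsistent.

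*Part (3).* If $D=0$, then (7) and homogeneity give $N=\alpha M$ on the nonnegative orthant. Evaluating at $\mathbf e_1$ gives $\alpha=2$. Conversely, if $N=2M$ there, then $M(\mathbf 1_k)=k/(k+1)$ gives $\alpha=2$ and $D=0$. □

### B.2. The proof of Corollary 7

For the maximum norm, $\alpha=m/(m-1)$. Since $M(\mathbf x)\ge\frac12\max_jx_j$, the objective defining $D$ is at most $1-\alpha/2$, with equality at $\mathbf e_1$. Thus $D=(m-2)/(2m-2)$.

For the $\ell_1$ norm, $\alpha=2$. Since $M(\mathbf x)\ge\frac1m\sum_jx_j$, the objective is at most $(m-1)(1-2/m)$, with equality at $\mathbf 1$. Thus $D=(m-1)(m-2)/m$.

Both values are positive, so Theorem 6 gives the corollary. □

## Appendix C. The proofs of Theorems 8 and 9

### C.1. The upper bounds

We first reduce to three classes. For $f\in\mathcal F$, put

$$\tilde f(z_1,z_2)=\lim_{s\to\infty}f(z_1,z_2,-s,\dots,-s).$$

Let $\mathbf p$ be supported on the first three labels. Then $\mathcal R_f(\mathbf g,\mathbf p)$ is at least the three-class risk of $(g_1,g_2,g_3)$ under $\tilde f$, and converges to it as the other scores tend to $-\infty$. The two infimal risks therefore agree, and $\delta_f\le\delta_{\tilde f}$. If $f$ is a $\Delta$-majorization of $h_\infty$ or $h_1$, then $\tilde f$ is a $\Delta$-majorization of its three-class version.

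So let $m=3$ and $\boldsymbol\omega=(2,1)$. By (8), all subgradient entries lie in $[0,1]$. Below, $\mathbf q$ and $\mathbf q'$ are aligned subgradients at $\mathbf z$ and $\mathbf z'$.

**Case 1.** For $h_\infty$, take $\mathbf z=(0,0)$ and $\mathbf z'=(0,-4\Delta)$. Then $q_1=q_2$, and $q_1+q_2\le1$ by (8), so $\langle\mathbf q,\boldsymbol\omega\rangle\le3/2$. Moreover, $f(\mathbf z')\ge1$ and $f(\mathbf z'-4\Delta\boldsymbol\omega)\le1-7\Delta$. Hence $\langle\mathbf q',\boldsymbol\omega\rangle\ge7/4$.

**Case 2.** For $h_1$, take $\mathbf z=(0,-1-4\Delta)$ and $\mathbf z'=(0,-1+4\Delta)$. We have

$$f(\mathbf z)\ge1,\qquad f(\mathbf z')\ge1+4\Delta,\qquad f(0,-1)\le1+\Delta,\qquad f(\mathbf z'-\mathbf e_1)\le5\Delta .$$

These inequalities give $q_2\le1/4$, $q_2'\ge3/4$ and $q_1'\ge1-\Delta\ge7/8$. Since $q_1\le1$, we get $\langle\mathbf q'-\mathbf q,\boldsymbol\omega\rangle\ge1/4$.

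In both cases, Theorem 3 applies with $\gamma=1/4$, $V=8\Delta$ and $\Lambda=3$. It gives

$$\delta_f(\epsilon)\le55296\,\Delta\epsilon^2\qquad\text{for }\epsilon\le1/2304 .$$

For larger $\epsilon\le1/6$, take $\mathbf p=(\frac13,\frac12,\frac16)$, and write $\xi_c$ for the hinge loss at label $c$. For $h_\infty$, we have $\xi_1+\xi_2\ge2$ and $\xi_2+\xi_3\ge2$. The hinge risk is thus at least $1$, and $\mathbf g=\mathbf 0$ attains this value. For $h_1$, we have

$$\xi_1\ge2+g_2+g_3-2g_1,\qquad\xi_2\ge1+g_1-g_2,\qquad\xi_3\ge2+g_1+g_2-2g_3 .$$

The hinge risk is thus at least $3/2$, and $\mathbf g=(1,1,0)$ attains this value.

In both cases $g_1$ is a largest score and $r_f(\mathbf g,\mathbf p)\le\Delta$. Hence $\delta_f(\epsilon)\le\Delta$ for $\epsilon\le1/6$. The upper bound of Theorem 8 follows with $K=2304^2$.

The three-class limits of $C_T$ and $G_T$ have gaps $T\log3=\Delta\log3/\log m$ and $2T\log2=2\Delta/(m-1)$, respectively. Applying the bound just proved with these gaps gives the upper bounds of Theorem 9.

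### C.2. The lower bounds for $Q_\Delta$, $C_T$ and $G_T$

For the rest of this appendix, $g_y$ is a largest score and $p_j-p_y\ge\epsilon$. Put $\mathbf u=\mathbf e_j-\mathbf e_y$.

**Lemma 13.** *Let $f\in\mathcal F$ be differentiable, with $\langle\nabla f(\mathbf z),\boldsymbol\omega\rangle\ge1$ whenever $z_1=0$. Then the derivative of $t\mapsto\mathcal R_f(\mathbf g+t\mathbf u,\mathbf p)$ at $0$ is at most $-\epsilon$.*

**Proof.** Put $t_0=(g_y-g_j)/2\ge0$. Exchanging $j$ and $y$ sends $\mathbf g+t\mathbf u$ to $\mathbf g+(2t_0-t)\mathbf u$. For $c\notin\{j,y\}$, the function $\psi_c(\mathbf g+t\mathbf u)$ is convex and symmetric about $t_0$, so its derivative at $0$ is nonpositive.

Let $\chi(t)=\psi_y(\mathbf g+t\mathbf u)$. Then $\psi_j(\mathbf g+t\mathbf u)=\chi(2t_0-t)$, and $\chi'(t_0)\ge1$ by hypothesis. The labels $y$ and $j$ contribute

$$p_y\chi'(0)-p_j\chi'(2t_0)\le(p_y-p_j)\chi'(t_0)\le-\epsilon.\qquad\square$$

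*The losses $Q_\Delta$ and $C_T$.* The function $Q_\Delta$ is symmetric and convex. Its term $\Delta(1-\|\boldsymbol\pi\|_2^2)$ lies in $[0,\Delta]$ and vanishes at the vertices of $\mathcal P$. So $Q_\Delta$ is a $\Delta$-majorization of $h_\infty$.

Let $\mathbf a=\mathbf g+\mathbf 1-\mathbf e_c$. For both losses, $\nabla\psi_c=\boldsymbol\pi-\mathbf e_c$. For $Q_\Delta$, the vector $\boldsymbol\pi$ is the Euclidean projection of $\mathbf a/(2\Delta)$ onto $\mathcal P$. For $C_T$, it is the softmax of $\mathbf a/T$. Both maps preserve the order of coordinates. If $g_i=g_c$ with $i\ne c$, the slope along $\mathbf e_i-\mathbf e_c$ is therefore $1+\pi_i-\pi_c\ge1$, and Lemma 13 applies.

For $Q_\Delta$, the derivative of the risk along $\mathbf u$ is $(1/\Delta)$-Lipschitz in $t$, because projections are nonexpansive and $\|\mathbf u\|_2^2=2$. For $C_T$ it is $(1/T)$-Lipschitz, because the second derivative of each $\psi_c$ is $1/T$ times the variance of a variable with values in $[-1,1]$. The steps $t=\Delta\epsilon$ and $t=T\epsilon$ give

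$$\delta_{Q_\Delta}(\epsilon)\ge\tfrac12\Delta\epsilon^2,\qquad\delta_{C_T}(\epsilon)\ge\tfrac12T\epsilon^2 .$$

*The loss $G_T$.* Put $q_{ci}=(1+e^{-(1+g_i-g_c)/T})^{-1}$, and let

$$a_c=\sum_{i\ne c}p_iq_{ic}\le1,\qquad b_c=p_c\sum_{i\ne c}q_{ci}.$$

The partial derivative of the risk in $g_c$ is $a_c-b_c$. Lemma 13 applies, because $\partial G_T/\partial z_1\ge1/2$ when $z_1=0$. Hence $|a_c-b_c|\ge\epsilon/2$ for $c=j$ or $c=y$.

We use the inequality $\log(1+e^{x+t})-\log(1+e^x)\le(e^t-1)/(1+e^{-x})$. It shows that adding $Tt$ to $g_c$ changes the risk by at most $T[a_c(e^t-1)+b_c(e^{-t}-1)]$. Taking the infimum over $t$ and using $a_c\le1$, we get

$$r_{G_T}(\mathbf g,\mathbf p)\ge T\big(\sqrt{a_c}-\sqrt{b_c}\big)^2\ge T\big(\sqrt{1+\epsilon/2}-1\big)^2\ge\frac{T\epsilon^2}{25}.$$

Since $25\log2<18$, this completes the proof of Theorem 9. □

### C.3. The lower bound for $W_\Delta$

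The objective in (3) is jointly convex in $(\mathbf z,w)$ and is at least $h_1(\mathbf z)$. At $w=0$ it equals $h_1(\mathbf z)+\Delta$. So $W_\Delta$ is a $\Delta$-majorization of $h_1$.

Let $F_c(\mathbf g,w)$ be this objective at $\mathbf z=\mathbf g^c$. It is strictly convex in $w$; let $w_c$ be its minimizer. Since $g_y\ge g_j$, the difference $F_j-F_y$ is a sum of terms $(a+\Delta w^2)_+-(b+\Delta w^2)_+$ with $a\ge b$. It is therefore nondecreasing in $w$. If $w_j>w_y$, we would have

$$F_j(\mathbf g,w_j)-F_j(\mathbf g,w_y)\ge F_y(\mathbf g,w_j)-F_y(\mathbf g,w_y)>0,$$

which is impossible. Thus $w_j\le w_y$.

The sum $\sum_cp_cF_c(\mathbf g,w_c)$ equals the risk at $\mathbf g$. After any change of the scores and of the $w_c$ within $[0,1]$, it is still an upper bound on the infimal risk. Consider the following move at a label $c$: replace $w_c$ by $p_c$, and add $d=\Delta(p_c^2-w_c^2)$ to $g_c$.

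This move leaves the hinge arguments in $F_c$ unchanged. In each other $F_i$, exactly one hinge argument changes, by $d$. If $d\ge0$, then $F_i$ increases by at most $d$. If $d<0$ and $g_c$ is a largest score, that argument starts at a value of at least $1$, while $d\ge-1$. In this case $F_i$ changes by exactly $d$. In both situations the sum changes by at most

$$(1-p_c)d+p_c\Delta\big[(1-p_c)^2-(1-w_c)^2\big]=-\Delta(w_c-p_c)^2 .$$

First make the move at $y$ if $w_y>p_y$. Then make the move at $j$ if $w_j<p_j$. It follows that

$$r_{W_\Delta}(\mathbf g,\mathbf p)\ge\Delta\big[(w_y-p_y)_+^2+(p_j-w_j)_+^2\big].$$

Because $w_y\ge w_j$, the two positive parts sum to at least $p_j-p_y\ge\epsilon$. The right-hand side is therefore at least $\Delta\epsilon^2/2$, which completes the proof of Theorem 8. □
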